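# Optimal Strategic Querying for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast plain SGD can reach the minimizer of an average of $n$ smooth functions on $\mathbb R^d$ when the only decision is which user to query. We assume the Polyak–Łojasiewicz inequality and a heterogeneity condition that is generic for every $n\ge2$ and every $d$. For almost every starting point and almost every schedule of small, nearly constant stepsizes, the best query sequence reaches optimality gap $\epsilon$ in
$$(1\pm\theta)\,\frac{d\,\ln(1/\epsilon)}{2\ln n}$$
steps as $\epsilon\to0$, where $\theta$ tends to zero with the stepsize. The leading term involves neither the stepsize nor the condition number. For an exactly constant stepsize, we give a planner that matches the guarantee of full gradient descent and has no noise floor. We also give a strategy that uses no oracle, makes one query per iteration, and needs only $\mathrm{polylog}(1/\epsilon)$ queries. For quadratic users, a one-query strategy attains the optimal count above.

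## I. Introduction

When every gradient has to be requested from a user, an optimization method is judged by how many requests it makes. Consider the problem and the iteration
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x_{t+1}=x_t-\alpha_t\nabla f_{i_t}(x_t).\tag{1}$$
With uniform sampling and stepsize $\alpha$, the gap decays geometrically until it meets a noise floor of order $\alpha$.

Jiang, Wai and Alizadeh [1] asked what is gained by keeping the iteration and choosing $i_t$ strategically. They proposed a greedy oracle rule, OGQ, as a benchmark, and a one-query approximation to it, SGQ. Their bounds improve constants, but the decay rate and the floor both remain proportional to $\alpha$. Since OGQ looks only one step ahead, it does not show where the limit lies. This leaves the following question.

*How few queries does (1) need under the best possible choice of users, and how much of that gain is available without an oracle?*

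Our approach is to treat heterogeneity as a control input. Different users push the iterate in different directions, and the Hessian spreads these pushes through the whole space. Even two users in a high-dimensional problem can steer the iterate. We prove three results.

1. **No noise floor.** Backward Gradient Querying (BGQ) knows the functions and is greedy in reversed time. At a fixed stepsize, it reaches every accuracy with the iteration bound of gradient descent (Theorem 1).
2. **The optimal benchmark.** Our main result identifies the minimum number of steps as $(1\pm\theta)\,d\ln(1/\epsilon)/(2\ln n)$ (Theorem 2). Choosing a user conveys $\log_2 n$ bits, and nearly all of them can be turned into correct digits of the minimizer.
3. **No oracle.** Trial Gradient Querying (TGQ) sees only the gradients used in (1). At a fixed stepsize, it needs $\mathrm{polylog}(1/\epsilon)$ queries (Theorem 3). For quadratics, one query per iteration also achieves the first two rates (Corollary 1).

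The guarantees concern the iterate at which the method stops. This is unavoidable: if no user's gradient vanishes at the minimizer, any further step moves away from it.

**Related Work:** Three lines of research are close to ours.

*Data ordering.* Random reshuffling [2], [3] and GraB [4] improve on uniform sampling, with errors of order $1/T^2$ up to logarithms for fixed $n$. This order is optimal in the worst case for permutations with a constant stepsize [5]. The closest result is by Rajput, Lee and Papailiopoulos [6]. They show that exponentially convergent permutation sequences exist in dimension one, and give counterexamples in higher dimension. We borrow their idea of following an orbit that ends exactly at the minimizer. We allow repeated queries, cover generic problems in every dimension, and find the optimal exponent. Methods such as SAGA [7] converge linearly by changing the update, so they answer a different question.

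*Machine teaching.* Liu et al. [8] call the length of the shortest successful example sequence the iterative teaching dimension. They obtain logarithmic upper bounds for teachers that may synthesize or rescale examples. Theorem 2 gives matching bounds for a fixed finite pool without rescaling.

*Iterated function systems and control.* Hare and Sidorov [9] prove that two affine maps with a common, weakly contracting linear part have an attractor with interior under a cyclic-vector condition. This is an affine relative of Theorem 1. Our second-moment argument follows the use of random parameters in [10], and approximation rates for overlapping systems are studied in [11]. We also use stabilization by an inverse Gramian [12] and the idea of multiple shooting [13].

**Paper Overview:** Sections II–IV present the three results. Section V works through the example of [1], and Section VI concludes. Section VII discusses the assumptions. The remaining proofs are in the appendix.

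### A. Basic Notations

Norms are Euclidean. Let $x^*$ be the minimizer, and put $G(x)=f(x)-f(x^*)$ and $G_t=G(x_t)$. Write
$$\xi_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad H=\nabla^2f(x^*),$$
so that $\sum_i\xi_i=0$.

A *word* $w$ is a finite sequence of users, and $|w|$ is its length. The point reached by running (1) along $w$ from $x$ is $F_w(x)$. A word is *balanced* if all users occur in it equally often. A *pass* is the word $(1,\dots,n)$.

Constants in $O(\cdot)$, and the threshold implied by "$\alpha$ small", depend only on the functions and the constants in our assumptions. In Theorem 2 they also depend on $\theta$. They never depend on $\alpha$, $\epsilon$ or $x_0$.

## II. The BGQ Algorithm

Throughout, $n\ge2$. The users need not be convex.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient and a Lipschitz Hessian.

**Assumption 2.** The function $f$ has a unique minimizer, and $\|\nabla f(x)\|^2\ge2\mu G(x)$ for all $x$, with $\mu>0$.

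Put $\kappa=L/\mu$. The Polyak–Łojasiewicz inequality implies quadratic growth [14], so
$$\tfrac\mu2\|x-x^*\|^2\le G(x)\le\tfrac L2\|x-x^*\|^2,\qquad H\succeq\mu I.\tag{2}$$

**Assumption 3 (Heterogeneity).** No eigenvector of $H$ is orthogonal to all of $\xi_1,\dots,\xi_n$.

This is the Hautus test for controllability of the linearization of (1). It does not require the $\xi_i$ to span $\mathbb R^d$. For $n=2$ they span only a line.

We describe the planning rule for an approximate model, since Section IV will need that form. A *rough model* consists of a point $\hat x$ and affine maps $\hat g_i(x)=\hat\xi_i+\hat H_i(x-\hat x)$, with $\hat H_i$ symmetric, such that
$$\|\hat x-x^*\|=O(\alpha),\qquad\|\hat\xi_i-\xi_i\|=O(\alpha),\qquad\|\hat H_i-H_i\|=O(\sqrt\alpha).$$
The *exact model* is $(x^*,\xi_i,H_i)$. Let $\hat H=\frac1n\sum_i\hat H_i$, and define $W$ by
$$(\hat H+LI)W+W(\hat H+LI)=\sum_i\hat\xi_i\hat\xi_i^\top.\tag{3}$$
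Assumption 3 makes $W$ positive definite for small $\alpha$. Set
$$P=W^{-1},\qquad V(y)=(y-\hat x)^\top P(y-\hat x),\qquad U_r=\{y:V(y)\le r^2\alpha\}.$$
Let $\rho=\sqrt{\alpha\|W\|}$ be the circumradius of $U_1$, and let $D$ be the closed ball of radius $5\rho$ about $\hat x$.

Given a target $z\in U_1$, start from $y=z$ and the empty word. Repeat the following $\ell:=\lceil1/(\alpha nL)\rceil$ times.

1. Find the user $i$ that minimizes $\langle P(y-\hat x),\hat\xi_i\rangle$.
2. If the minimum is at most $-\alpha^{3/4}$, let $a=(1,\dots,n,i)$. Otherwise let $a$ be a pass.
3. Prepend $a$ to the word, and replace $y$ by $F_a^{-1}(y)$.

We call the resulting word $w(z)$ a *move*, and denote the final $y$ by $z^-$. The *model version* of this construction computes the inverses with $\hat g_i$ in place of $\nabla f_i$.

> **Algorithm 1: BGQ.** Input: the functions, $x_0$, $\alpha$, $\epsilon$. Use the exact model, and put $q=e^{-2/(3\kappa)}$.
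> 1. Take the least $k\ge0$ with $2L\rho^2q^{2k}\le\epsilon$.
> 2. Set $z_0=x^*$. For $j=1,\dots,k$, compute $w_j=w(z_{j-1})$ and $z_j=z_{j-1}^-$.
> 3. Run passes until the iterate lies in $U_1$. Then run $w_k,\dots,w_1$.

### A. Analysis for BGQ

The key fact is that a move pulls its target inward when run backward, yet contracts distances when run forward.

**Lemma 1.** *Let Assumptions 1–3 hold, let $\alpha_t\equiv\alpha$ be small, and fix a rough model. For $z\in U_1$ and $w=w(z)$, the following hold in both versions.*

*(a) $z^-\in U_{1/2}$, and $w$ consists of $\ell$ passes and $O(\alpha^{-3/4})$ extra letters.*

*(b) $F_w(z^-)=z$ with exact inverses, and $F_w(z^-)=z+O(\alpha)$ in the model version.*

*(c) Every run of $w$ from $D$ stays within $O(\sqrt\alpha)$ of $x^*$. The map $F_w$ is $q$-Lipschitz on $D$, and $F_w^{-1}$ is $3$-Lipschitz.*

**Theorem 1 (BGQ).** *Let Assumptions 1–3 hold, and let $\alpha_t\equiv\alpha$ be small. For every $x_0$ and every $0<\epsilon\le\alpha$, BGQ stops with $G_T\le\epsilon$, where*
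$$T\le\frac1{\alpha\mu}\ln\frac{G_0+\alpha}{\epsilon}+O(1/\alpha).$$

For comparison, the SGD bound recalled in [1] is $(1-\alpha\mu)^TG_0+O(\alpha)$. Theorem 1 keeps its decay rate and removes its second term.

## III. The Optimal Querying Benchmark

BGQ is still far from optimal. Given $x_0$ and a stepsize schedule, define
$$T^*(\epsilon)=\min\{T:\ G_T\le\epsilon\text{ for some }i_0,\dots,i_{T-1}\},\qquad N_\epsilon=\frac{d\ln(1/\epsilon)}{2\ln n}.$$
No querying rule, with or without an oracle, can beat $T^*$.

There are $n^T$ query sequences. If their endpoints were evenly spread, their spacing would be about $n^{-T/d}$, which equals $\sqrt\epsilon$ at $T=N_\epsilon$. To achieve this we must at least exclude duplicate users, so we strengthen Assumption 3.

**Assumption 4 (Pairwise heterogeneity).** For all $i\ne j$, no eigenvector of $H$ is orthogonal to $\xi_i-\xi_j$.

### A. Analysis for the Benchmark

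**Theorem 2 (Optimal querying).** *Let Assumptions 1, 2 and 4 hold, and fix $\theta\in(0,1)$. There is $\alpha_0>0$ such that the following hold for all $0<\alpha\le\alpha_0$ and $0<\eta\le\alpha^2$.*

*(a) Let the stepsizes be independent and uniform on $[\alpha-\eta,\alpha+\eta]$. For every $x_0$, almost surely,*
$$\limsup_{\epsilon\to0}T^*(\epsilon)/N_\epsilon\le1+\theta.$$

*(b) For every schedule in $[\alpha-\eta,\alpha+\eta]$ and Lebesgue-almost every $x_0$,*
$$\liminf_{\epsilon\to0}T^*(\epsilon)/N_\epsilon\ge1-\theta.$$

The width $\eta$ can be arbitrarily small. As in [1], the schedule is an input: the strategy may read it but cannot alter it.

Gradient descent with the same stepsizes typically needs about $\ln(1/\epsilon)/(2\alpha\lambda_{\min}(H))$ iterations, each with $n$ queries. Under optimal querying, small stepsizes and poor conditioning no longer slow the asymptotic rate.

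To prove (a), we build an error-correcting code of query blocks. Fix a small $\beta>0$. Choose a multiple $b$ of $n$ such that the number $Q$ of balanced words of length $b$ satisfies $Q\ge n^{(1-\beta)b}$ and $Q^\beta\ge2$. This is possible by Stirling's formula. Put $m=\lceil1/(\alpha bL)\rceil$ and $B=bm$.

Among strings of $m$ such balanced words, take a maximal family $\mathcal C$ in which any two strings differ in at least $\beta m$ of the $m$ places. At most $2^mQ^{\beta m}$ strings differ from a given string in fewer than $\beta m$ places. Maximality therefore gives the Gilbert–Varshamov bound
$$|\mathcal C|\ge Q^{(1-2\beta)m}\ge n^{(1-3\beta)B}.\tag{4}$$

By Lemma 7(b) in the appendix, all balanced words of length $b$ preserve a set $K=\{G\le R\alpha^2\}$, with $R=O(1)$. In the setting of Theorem 2(a), distinct codewords rarely end close together.

**Lemma 2 (Separation).** *There is $C_1$, depending on $\eta$, such that for all distinct $w,w'\in\mathcal C$, all $x,x'\in K$ and all $r>0$,*
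$$\mathbb P\big(\|F_w(x)-F_{w'}(x')\|\le r\big)\le C_1r^d.$$
*Here both words use the same random stepsizes.*

Separation makes the endpoints fill a positive volume at a very fine scale. The next lemma connects that volume to the particular point $x^*$.

**Lemma 3 (Landing).** *Define $U_1$ by the exact model. There are a word $v$ and a constant $c_1>0$, depending on $\alpha$ and $\eta$, such that for every Borel set $S\subseteq U_1$,*
$$\mathbb P\big(F_v^{-1}(x^*)\in S\big)\ge c_1\operatorname{vol}(S).$$

## IV. The TGQ Algorithm

We now remove the oracle. The strategy knows $\alpha,\mu,L$ and $\epsilon$. It observes only $\nabla f_{i_t}(x_t)$, and every query moves the iterate.

This creates a circular difficulty. Accurate planning needs accurate gradients along the planned path, and measuring them requires reaching that path accurately. TGQ resolves this by recursion on the accuracy.

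It first learns a rough model. A *reset* runs one pass and averages the observed gradients to get $\bar g$. It then sets $\bar G=(2\|\bar g\|+1)^2/(2\mu)$ and runs $\lceil\ln(1+\bar G/\alpha^2)/(\alpha n\mu)\rceil$ further passes. The *identification phase* is as follows.

1. For each user $j$: reset, query $j$ exactly $\lceil\alpha^{-1/2}\rceil$ times, and then run $\ell$ passes, recording the points and gradients in these passes.
2. Reset, call the current point $\hat x$, and record one more pass.
3. For each $i$, choose $\hat\xi_i$ and a symmetric $\hat H_i$ to minimize the largest residual $\|\hat g_i(x)-\nabla f_i(x)\|$ over the recorded queries to $i$.

Next, put
$$\delta_k=\alpha^{0.9\,(3/2)^k},\qquad s_k=\Big\lfloor\tfrac1{10}\log_3(1/\delta_k)\Big\rfloor,\qquad J=\lceil60\kappa\rceil+2.$$
The routine $\mathrm{Go}_k(z)$ brings the iterate within $\delta_k$ of $z$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

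> **Routine $\mathrm{Go}_0(z)$.** Plan $s_0+\lceil2\kappa\ln(1/\alpha)\rceil$ moves backward from $z$ as in BGQ, using the model version. Run them forward.
>
> **Routine $\mathrm{Go}_{k+1}(z)$.** Set $z_0=z$. For $j=1,\dots,J$:
> 1. Call $\mathrm{Go}_k(z_{j-1})$. Let $v_j$ be the word formed by its last $s_k$ moves, and let $u_j$ be the point where $v_j$ began.
> 2. For $l=1,\dots,d$, call $\mathrm{Go}_k(u_j+2d\delta_k\mathbf e_l)$, denote the arrival point by $u_{jl}$, and run $v_j$.
> 3. Define the matrix $A_j$ by $A_j(u_{jl}-u_j)=F_{v_j}(u_{jl})-F_{v_j}(u_j)$ for all $l$. Set $z_j=u_j+A_j^{-1}\big(z_{j-1}-F_{v_j}(u_j)\big)$.
>
> Finally, run $v_J,\dots,v_1$.

Every value of $F_{v_j}$ used in step 3 is an iterate that has already been visited.

> **Algorithm 2: TGQ.**
> 1. Run the identification phase and set $z=\hat x$. Take the least $k$ with $18L\kappa^2\delta_k^2\le\epsilon$.
> 2. Repeat $\lceil\log_2(1/\delta_k)\rceil$ times: for each user $i$, call $\mathrm{Go}_k(z)$ and then query $i$; with $g$ the average of these $n$ answers, replace $z$ by $z-\hat H^{-1}g$.
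> 3. Call $\mathrm{Go}_k(z)$ and stop.

### A. Analysis for TGQ

In the next two lemmas, Assumptions 1–3 hold and $\alpha$ is small.

**Lemma 4.** *If all stepsizes lie in $[\alpha-\alpha^2,\alpha+\alpha^2]$, identification returns a rough model after $O(\alpha^{-1}\ln((1+G_0)/\alpha))$ queries. For quadratic users, $\hat g_i=\nabla f_i$ exactly.*

**Lemma 5.** *Let $\alpha_t\equiv\alpha$ and $r_k=1-2^{-k-2}$. If the current iterate is in $U_2$ and $z\in U_1$, then $\mathrm{Go}_k(z)$ ends within $\delta_k$ of $z$. Each of its last $s_k$ moves starts in $U_{r_k}$.*

**Theorem 3 (TGQ).** *Let Assumptions 1–3 hold, and let $\alpha_t\equiv\alpha$ be small. For every $x_0$ and every $0<\epsilon\le\alpha$, TGQ stops with $G_T\le\epsilon$ after*
$$T=O\Big(\frac{\ln(1+G_0)+\ln^{\nu}(1/\epsilon)}{\alpha}\Big)$$
*queries, where $\nu=1+\log_{3/2}(2J(d+1))$.*

The exponent $\nu$ grows logarithmically in $d\kappa$. For comparison, the ordering guarantees in [2], [4] require a number of queries that is polynomial in $1/\epsilon$.

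**Corollary 1.** *For quadratic users, a strategy with one query per iteration and no oracle attains the bound of Theorem 1, up to the additive cost of identification. Under the hypotheses of Theorem 2(a), such a strategy almost surely uses at most $(1+\theta+o(1))N_\epsilon$ queries.*

*Proof.* By Lemma 4, all gradient maps are known after a number of queries independent of $\epsilon$. The strategy then runs BGQ, or finds a shortest successful word by enumeration. Theorem 2(a) applies because it holds from every starting point and the unused stepsizes are independent of the past. ∎

## V. A Worked Example

The experiment in [1] has $d=1$ and $f_i(x)=(x-b_i)^2$, with $b_i\in\{\pm1,\pm2\}$. Assumptions 1–4 hold. Uniform sampling stalls at expected gap $5\alpha/(2(1-\alpha))$, and gradient descent multiplies the gap by $(1-2\alpha)^2$ per iteration. By Theorem 2, for small $\alpha$ optimal querying asymptotically divides the gap by nearly $16$ per query.

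The same example shows that Theorem 2(a) cannot hold for *every* schedule. Take a constant stepsize with $\lambda:=1-2\alpha=2^{-1/p}$, where $p$ is a large integer. Then
$$x_T=\lambda^Tx_0+(1-\lambda)\sum_{k<T}b_{i_{T-1-k}}\lambda^k.$$
Group the terms by $k\bmod p$. The group with residue $a$ equals $\lambda^a$ times a multiple of $2^{-\lfloor T/p\rfloor}$ in $[-4,4]$. Hence the $4^T$ words produce at most $9^p2^T$ distinct maps.

The proof of Theorem 2(b) now applies with $2$ in place of $n=4$. For almost every $x_0$, at least about $2N_\epsilon$ steps are needed.

## VI. Conclusion

On generic problems, the noise floor of SGD can be removed by the choice of users alone. Optimal querying asymptotically attains the counting bound. Even without an oracle, the number of queries is polylogarithmic in the accuracy.

These results describe what is possible, and we do not claim that the algorithms are practical. They assume exact gradients and arithmetic. The stepsize threshold can be very small when heterogeneity is weak, and the initial approach to $x^*$ is not accelerated. The optimal sequence is found by exhaustive search.

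Three questions remain open:

- Can the optimal rate be attained in polynomial time?
- Does it hold for almost every exactly constant stepsize?
- Can the exponent $\nu$ in Theorem 3 be reduced to $1$?

## VII. Supplementary Discussion

### A. The Heterogeneity Conditions Are Generic

Assumption 4 is equivalent to
$$\prod_{i<j}\det\big[\xi_i-\xi_j,\ H(\xi_i-\xi_j),\ \dots,\ H^{d-1}(\xi_i-\xi_j)\big]\ne0.$$
The left side is a polynomial on the space of symmetric $H$ and vectors $\xi_i$ with zero sum. It is nonzero when $H$ is diagonal with distinct entries and the $\xi_i$ are distinct multiples of $(1,\dots,1)$. So Assumption 4, and with it Assumption 3, holds on an open set of full measure for every $n\ge2$ and every $d$.

We do not use the expected-improvement heterogeneity and bounded-dissimilarity conditions of [1] (Assumptions 4 and 5 there). As global conditions, they are incompatible for nonconstant $f$. Letting $\alpha\to0$ in the first gives $\operatorname{Var}_i\langle\nabla f,\nabla f_i\rangle\ge c\|\nabla f\|^4$ for some $c>0$. The second bounds this variance by $\Delta^2\|\nabla f\|^2$. Thus $\nabla f$ is bounded, so $f$ is bounded by the Polyak–Łojasiewicz inequality. A bounded convex function on $\mathbb R^d$ is constant.

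### B. Assumption 3 Cannot Be Dropped

The following example is in the spirit of the permutation counterexamples of [6]. For $x=(y,z)\in\mathbb R^2$, take the two strongly convex users
$$f_\pm=\tfrac12y^2+2z^2\pm(y+yz).$$
Here $x^*=0$, and the eigenvector $(0,1)$ of $H$ is orthogonal to $\xi_\pm=(\pm1,0)$.

Put $\Psi=y^2-2z-z^2$. A step along the gradient $(g_1,g_2)=(y\pm(1+z),\,4z\pm y)$ gives
$$\Psi_{t+1}=(1-4\alpha_t)\Psi_t+\alpha_t(2y^2+4z^2)+\alpha_t^2(g_1^2-g_2^2).$$
Since $g_1^2-g_2^2\ge\frac12-4y^2-34z^2$, we get $\Psi_{t+1}\ge(1-4\alpha_t)\Psi_t+\alpha_t^2/2$ whenever $\alpha_t\le1/9$.

Suppose all stepsizes lie in $[a,1/9]$ with $a>0$, and $\Psi_0\ge a/8$. Then $\Psi_t\ge a/8$ for every $t$ and every query sequence. As $\Psi(x^*)=0$, the gap stays bounded away from zero.

## Appendix

### A. Proof of Main Results

The proofs use the elementary Lemmas 6 and 7, which are proved in Part B.

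**Proof of Lemma 1.** The solution of (3) is
$$W=\int_0^\infty e^{-s(\hat H+LI)}\Big(\sum_i\hat\xi_i\hat\xi_i^\top\Big)e^{-s(\hat H+LI)}\,ds.$$
It is within $O(\sqrt\alpha)$ of its value for the exact model, which is positive definite by Lemma 6(a). Hence $\|W\|$ and $\|P\|$ are $O(1)$.

Suppose $V(y)\le\alpha$, and put $u=y-\hat x=O(\sqrt\alpha)$. At distance $O(\sqrt\alpha)$ from $x^*$ we have $\nabla f_i=\hat g_i+O(\alpha)$. In either version, undoing a query to $i$ therefore adds $\alpha\hat g_i(y)+O(\alpha^2)$. Also, $\sum_i\hat\xi_i=O(\alpha)$. Let primes denote values after one repetition of the rule.

If an extra letter $i$ is chosen, then $u'=u+\alpha\hat\xi_i+O(\alpha^{3/2})$, so
$$V'\le V-2\alpha^{7/4}+O(\alpha^2)\le V-\alpha^{7/4}.\tag{5}$$

Otherwise, the numbers $\langle Pu,\hat\xi_i\rangle$ all exceed $-\alpha^{3/4}$ and sum to $O(\alpha^{3/2})$. Each is therefore $O(\alpha^{3/4})$. In this case $u'=u+\alpha n\hat Hu+O(\alpha^2)$. Equation (3) gives
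$$P\hat H+\hat HP=\sum_iP\hat\xi_i\hat\xi_i^\top P-2LP,$$
and hence
$$V'\le(1-2\alpha nL)V+O(\alpha^{5/2}).\tag{6}$$

For small $\alpha$, (5) also implies (6). So $V\le\alpha$ persists, and after $\ell$ repetitions
$$V\le e^{-2}\alpha+O(\alpha^{3/2})\le\alpha/4.$$
The increases of $V$ total at most $O(\alpha^{3/2})$, so (5) occurs $O(\alpha^{-3/4})$ times. This proves (a), and shows that $\alpha|w|=1/L+O(\alpha^{1/4})$.

Part (b) is immediate with exact inverses. In the model version, each planned step has error $O(\alpha^2)$. By Lemma 7(a), these errors accumulate to $O(\alpha)$.

By the same lemma, runs from $D$ stay within $O(\sqrt\alpha)$ of the planned path, and $F_w^{-1}$ is $3$-Lipschitz. Lemma 7(c) then gives $DF_w=e^{-H/L}+O(\alpha^{1/4})$ on $D$. Its norm is at most $e^{-1/\kappa}+O(\alpha^{1/4})\le q$. ∎

**Proof of Theorem 1.** By (2), $U_1$ contains $\{G\le c\alpha\}$ for a constant $c>0$. By Lemma 7(b), the initial passes therefore take at most
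$$\frac1{\alpha\mu}\ln\frac{G_0+\alpha}{\alpha}+O(1/\alpha)$$
steps. The iterate is then within $2\rho$ of $z_k$.

Every $z_j$ lies in $U_1$, and $F_{w_j}(z_j)=z_{j-1}$. By induction, each move starts in $D$ and multiplies the distance to the planned point by at most $q$. Thus $\|x_T-x^*\|\le2\rho q^k$, and $G_T\le\epsilon$.

Finally, $k\le\frac{3\kappa}4\ln(\alpha/\epsilon)+O(1)$, and a move has at most $4/(3\alpha L)$ letters. Adding the two phases gives the bound. ∎

**Proof of Lemma 2.** The two words differ in at least $\beta m$ letters. So for some $i\ne j$, there are at least $\beta m/n^2$ positions where $w$ has $i$ and $w'$ has $j$. Among these, select $t_1<\dots<t_d$ with gaps at least $\beta m/(2n^2d)$.

The numbers $\tau_l=\alpha(B-t_l)$ lie in $[0,2/L]$ and are separated by at least $\beta/(2n^2dbL)$. Let $M$ have columns $e^{-\tau_lH}(\xi_j-\xi_i)$. By Lemma 6(b) and compactness, its least singular value is at least some $c>0$, independent of $\alpha$, $w$ and $w'$.

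Condition on all stepsizes except those at $t_1,\dots,t_d$. Regard $F_w(x)-F_{w'}(x')$ as a function $\phi$ of these $d$ stepsizes, on a cube of side $2\eta$. Both runs stay within $O(\alpha)$ of $x^*$, by Lemma 7(b). So Lemma 7(c) gives $D\phi=M+O(\alpha)$ throughout the cube, and
$$\|\phi(u)-\phi(u')\|\ge\tfrac c2\|u-u'\|.$$
The set $\{\|\phi\|\le r\}$ thus has diameter at most $4r/c$. Its probability is at most $(2r/(c\eta))^d$. ∎

**Proof of Lemma 3.** Let $v$ be the word $w_k\cdots w_1$ planned by BGQ for the constant stepsize $\alpha$. We choose $k$ below. The last move $w_1$ does not depend on $k$.

By Lemma 6(a), fix users $j_l$ and times $\tau_l\in[0,1/(2L)]$, for $l=1,\dots,d$, such that the matrix $M$ with columns $e^{-\tau_lH}\xi_{j_l}$ is invertible. Every pass contains every user. So $w_1$ has distinct positions $t_l$ that carry $j_l$ and satisfy $\alpha(|w_1|-t_l)=\tau_l+O(\alpha)$.

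Fix $z\in U_1$. For $\|u\|\le\eta/2$, let $\phi(u)$ be the value of $F_v(z)$ when these $d$ stepsizes are $\alpha+u_l$ and all others are $\alpha$. As in Theorem 1, the last move starts in $D$, and $\|\phi(0)-x^*\|\le2\rho q^k$.

Varying $u$ displaces the run by $O(\eta)$. Lemmas 1 and 7(c) therefore give $D\phi=-M+O(\alpha^{1/4})$. Hence
$$u\mapsto u+M^{-1}(\phi(u)-x^*)$$
is $\frac12$-Lipschitz. Choose $k\ge1$ with $2\rho q^k\|M^{-1}\|\le\eta/4$. The map then sends the ball $\|u\|\le\eta/2$ into itself, and so has a fixed point. This gives a schedule in the interior of $[\alpha-\eta,\alpha+\eta]^{|v|}$ for which $F_v(z)=x^*$.

Now view $Z=F_v^{-1}(x^*)$ as a $C^1$ function of all $|v|$ stepsizes. At this schedule it equals $z$. Its derivative in the selected $d$ stepsizes is $-DF_v(z)^{-1}D\phi$, which is invertible.

By the inverse function theorem, $Z$ and the remaining stepsizes form local coordinates. Changing variables shows that the law of $Z$ dominates a positive multiple of Lebesgue measure near $z$. The word $v$ does not depend on $z$, so a finite cover of the compact set $U_1$ finishes the proof. ∎

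**Proof of Theorem 2.** *Part (a).* Choose $\beta<1/3$ with $(1-3\beta)^{-1}\le1+\theta$. By Lemma 7(b), a fixed initial word brings $x_0$ into $K$ for every schedule in the band. We follow it by codewords.

*Step 1: the endpoints fill a positive volume.* Take $r$ so small that the $\sqrt d\,r$-neighborhood of $K$ lies in $U_1$. Partition $\mathbb R^d$ into cubes of side $r$. Let $S_k\subseteq U_1$ be the union of the cubes that contain the endpoint of some sequence in $\mathcal C^k$.

Given the schedule, let $\pi_k$ be the probability that two independent uniform sequences in $\mathcal C^k$ end in the same cube. By Cauchy–Schwarz, at least $1/\pi_k$ cubes are occupied. Thus $1/\operatorname{vol}(S_k)\le\pi_k/r^d$.

The two sequences coincide with probability $|\mathcal C|^{-k}$. Otherwise, their last differing block is followed by $j\ge0$ common blocks, and each value of $j$ has probability at most $|\mathcal C|^{-j}$. The inverse of a block is $3$-Lipschitz. So to end in the same cube, the runs must be within $3^j\sqrt d\,r$ just after the differing block.

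Condition on the stepsizes before that block and apply Lemma 2. This gives
$$\mathbb E\pi_k\le|\mathcal C|^{-k}+C_1(\sqrt d\,r)^d\sum_{j\ge0}\big(3^d/|\mathcal C|\big)^j.$$
For small $\alpha$, (4) gives $|\mathcal C|\ge2\cdot3^d$. So there is $C_2$, independent of $r$ and $k$, such that
$$\mathbb E\big[1/\operatorname{vol}(S_k)\big]\le C_2\qquad\text{for all }k\ge k_0:=\Big\lceil\frac{d\ln(1/r)}{\ln|\mathcal C|}\Big\rceil.\tag{7}$$

*Step 2: some endpoint leads to $x^*$.* Take $v$ from Lemma 3, and put $k_j=k_0+j\lceil|v|/B\rceil$. Let $Z_j$ be $F_v^{-1}(x^*)$, computed with the $|v|$ stepsizes that follow block $k_j$. Say that trial $j$ *succeeds* if $Z_j\in S_{k_j}$. In that case, some sequence of $k_j$ codewords followed by $v$ ends within $2^{|v|}\sqrt d\,r$ of $x^*$.

Let $E_j$ be the event that trials $0,\dots,j-1$ all fail, and let $p_j=\mathbb P(E_j)$. Both $E_j$ and $S_{k_j}$ are determined by the stepsizes through block $k_j$. The point $Z_j$ is independent of these stepsizes. Lemma 3, Cauchy–Schwarz and (7) give
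$$p_j-p_{j+1}\ge c_1\,\mathbb E\big[\mathbf 1_{E_j}\operatorname{vol}(S_{k_j})\big]\ge\frac{c_1}{C_2}\,p_j^2.$$
It follows that $p_j\le C_2/(c_1j)$.

*Step 3: all accuracies at once.* For large integers $h$, take $r=e^{-h^2}$ and use $\lceil h^{3/2}\rceil$ trials. The failure probabilities are summable in $h$. By Borel–Cantelli, (2) and (4), almost surely for all large $h$ some word of length at most
$$\frac{d\,h^2}{(1-3\beta)\ln n}+o(h^2)$$
reaches a gap of at most $C_3e^{-2h^2}$, where $C_3$ is independent of $h$.

Given $\epsilon$, take the least $h$ with $C_3e^{-2h^2}\le\epsilon$. Then $h^2=(\frac12+o(1))\ln(1/\epsilon)$, which proves (a).

*Part (b).* Put $\lambda=1-2\alpha L$ and $r_T=\lambda^Tn^{-T/d}T^{-2}$. For a word of length $T$, the map $F_w^{-1}$ is $\lambda^{-T}$-Lipschitz. So the starting points from which some such word ends within $r_T$ of $x^*$ are covered by $n^T$ balls of radius $n^{-T/d}T^{-2}$. Their total volume is $O(T^{-2d})$, which is summable.

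Almost every $x_0$ therefore lies in only finitely many of these sets. We also discard the countably many $x_0$ from which $x^*$ can be hit exactly. For the remaining points, $T^*(\epsilon)\to\infty$, and eventually $\epsilon\ge\frac\mu2r_{T^*(\epsilon)}^2$ whenever $T^*(\epsilon)$ is finite. Taking logarithms gives
$$\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{N_\epsilon}\ge\Big(1+\frac{d\ln(1/\lambda)}{\ln n}\Big)^{-1}.$$
This is at least $1-\theta$ for small $\alpha$. ∎

**Proof of Lemma 4.** Consider a reset that starts at $x$. Lemma 7(b) gives $\|\nabla f(x)\|\le2\|\bar g\|+1$, so $G(x)\le\bar G$. It also gives $\bar G=O(1+G(x))$. By the same lemma, the reset ends within $O(\alpha)$ of $x^*$. The query count follows.

The repeated queries to $j$ move the iterate to $x^*-\sqrt\alpha\,\xi_j+O(\alpha)$. The following passes stay within $O(\sqrt\alpha)$ of $x^*$. There, each pass maps $x-x^*$ to $e^{-\alpha nH}(x-x^*)+O(\alpha^2)$. So for all users $i,j$ and all $\tau\in[0,1/L]$, user $i$ has a recorded query at
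$$\hat x-\sqrt\alpha\,e^{-\tau H}\xi_j+O(\alpha).$$
It also has one at $\hat x+O(\alpha)$, from the final pass.

The Taylor model of $\nabla f_i$ at $\hat x$ has largest residual $\sigma=O(\alpha)$ on the recorded points, and $\sigma=0$ for quadratics. Write the fitted model minus this Taylor model as $a+A(x-\hat x)$. Its norm is at most $2\sigma$ at each recorded point.

The final pass gives $\|a\|\le2\sigma+O(\alpha)\|A\|$. The other points then give
$$\sqrt\alpha\,\|Ae^{-\tau H}\xi_j\|\le4\sigma+O(\alpha)\|A\|.$$
By Lemma 6(a), $\|A\|=O(\sigma/\sqrt\alpha)$, and so $\|a\|=O(\sigma)$. Both claims follow. ∎

**Proof of Lemma 5.** We have $\delta_k^{3/4}/\sqrt\alpha\le\alpha^{0.175\,(3/2)^k}$. So for small $\alpha$, and simultaneously for all $k$,
$$\operatorname{dist}(y,U_{r_k})\le\delta_k^{3/4}\ \Longrightarrow\ y\in U_{r_{k+1}}\subset U_1.\tag{8}$$
Likewise, $s_{k+1}\le2s_k$ and $s_k\ge\frac1{20}\ln(1/\delta_k)$. The latter implies $q^{s_k(J-2)}\le\delta_k^2$.

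*Base case.* Let $z_0=z,z_1,\dots$ be the planned points, and let $\Delta_j$ be the distance from the iterate to $z_j$ when $j$ moves remain. The initial distance is at most $3\rho$. Lemma 1 gives $\Delta_{j-1}\le q\Delta_j+O(\alpha)$, so these distances stay at most $3\rho$ and every move starts in $D$.

For $j\le s_0$ it follows that $\Delta_j=O(\alpha)\le\delta_0$. Since $z_j\in U_{1/2}$ for $j\ge1$, the last $s_0$ moves start in $U_{3/4}$.

*Inductive step.* Write $\delta=\delta_k$ and $s=s_k$. The constants below do not depend on $k$. Suppose that stage $j$ begins in $U_2$ with $z_{j-1}\in U_1$, and put $F=F_{v_j}$.

By the induction hypothesis, $\|F(u_j)-z_{j-1}\|\le\delta$, and each move in the run of $v_j$ from $u_j$ starts in $U_{r_k}$. By Lemma 1(c), every run from the ball of radius $4\rho$ about $u_j$ then starts each of its moves in $D$. On this ball, the chain rule and Lemma 7(a) show that:

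- $F$ is $q^s$-Lipschitz;
- $DF$ is Lipschitz with constant $O(\sum_{i<s}q^i)=O(1)$;
- $\|DF^{-1}\|\le3^s\le\delta^{-1/10}$.

The targets $u_j+2d\delta\mathbf e_l$ lie in $U_1$ by (8). Each rerun of $v_j$ ends within $O(\delta)$ of $z_{j-1}$, hence in $U_2$. So every recursive call is valid.

The matrix with columns $u_{jl}-u_j$ is within $\sqrt d\,\delta$ of $2d\delta I$. Taylor's theorem gives $A_j=DF(u_j)+O(\delta)$, so $\|A_j^{-1}\|\le2\delta^{-1/10}$. Consequently,
$$\|z_j-u_j\|\le2\delta^{9/10},\qquad\|F(z_j)-z_{j-1}\|=O(\delta^{9/5}).$$
In particular $z_j\in U_1$ by (8), so the next stage is valid as well.

In the final run, let $\Delta_j$ be the distance to $z_j$ when $v_j$ begins, and let $\Delta_0$ be the final distance to $z$. Then $\Delta_J\le3\rho$, and
$$\Delta_{j-1}\le q^s\Delta_j+O(\delta^{9/5}).$$
These distances stay at most $3\rho$, so the Lipschitz bound applies at every stage.

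For $j\le2$ we obtain $\Delta_j=O(\delta^{9/5})\le\delta^{3/2}=\delta_{k+1}$. Each of the last $2s$ moves therefore starts within $\delta^{3/2}+2\delta^{9/10}\le\delta^{3/4}$ of $U_{r_k}$. Now (8) completes the induction. ∎

**Proof of Theorem 3.** Identification ends in $U_2$. By Lemma 5, whenever $z\in U_1$ the measured average satisfies $\|g-\nabla f(z)\|\le L\delta_k$. The single queries between calls keep the iterate in $U_2$.

Since $\hat H=H+O(\sqrt\alpha)$ and $\|\hat H^{-1}\|\le2/\mu$, the updated target $z'$ satisfies
$$\|z'-x^*\|\le\tfrac12\|z-x^*\|+2\kappa\delta_k.$$
Starting from $\hat x$, all targets thus stay within $O(\alpha^{0.9})$ of $x^*$, and hence in $U_1$. The last target is within $5\kappa\delta_k$ of $x^*$, and the last iterate is within $6\kappa\delta_k$. By (2), $G_T\le18L\kappa^2\delta_k^2\le\epsilon$.

Let $m_k$ be the number of moves made by $\mathrm{Go}_k$. Then $m_0=O(\ln(1/\alpha))$ and $m_k\ge s_k$, so
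$$m_{k+1}\le J(d+1)(m_k+s_k)\le2J(d+1)\,m_k.$$
The choice of $k$ gives $(3/2)^k=O\big(\ln(1/\epsilon)/\ln(1/\alpha)\big)$. Hence $m_k=O(\ln^{\nu-1}(1/\epsilon))$.

TGQ calls $\mathrm{Go}_k$ a total of $O(\ln(1/\epsilon))$ times, and each move costs $O(1/\alpha)$ queries. Adding the cost in Lemma 4 proves the theorem. ∎

### B. Supporting Results

**Lemma 6.** *(a) Under Assumption 3, for every $\bar\tau>0$, the vectors $e^{-\tau H}\xi_i$ with $\tau\in[0,\bar\tau]$ and $1\le i\le n$ span $\mathbb R^d$.*

*(b) Under Assumption 4, for $i\ne j$ and distinct $\tau_1,\dots,\tau_d$, the vectors $e^{-\tau_lH}(\xi_i-\xi_j)$ form a basis.*

*Proof.* Decompose a vector $u$ into its components $u_\lambda$ in the eigenspaces of $H$. Then
$$\langle u,e^{-\tau H}\xi\rangle=\sum_\lambda e^{-\tau\lambda}\langle u_\lambda,\xi\rangle.$$
By Rolle's theorem, a combination of at most $d$ distinct real exponentials that has $d$ zeros has all its coefficients zero.

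So if $u$ is orthogonal to the vectors in (a), every $u_\lambda$ is orthogonal to all the $\xi_i$. If $u$ is orthogonal to the vectors in (b), every $u_\lambda$ is orthogonal to $\xi_i-\xi_j$. In each case the assumption forces $u=0$. ∎

**Lemma 7.** *Let Assumptions 1 and 2 hold. Let $\alpha$ be small, and let all stepsizes lie in $[\alpha-\alpha^2,\alpha+\alpha^2]$. Fix a multiple $b$ of $n$, on which constants may depend.*

*(a) Every $F_w$ is a $C^1$ diffeomorphism. If $|w|=O(1/\alpha)$, then $F_w$ and $DF_w$ are $O(1)$-Lipschitz. If $\alpha|w|=1/L+o(1)$, then $F_w^{-1}$ is $3$-Lipschitz.*

*(b) Let $w$ be balanced of length $b$. The gradients seen along its run from $x$ have average $\nabla f(x)+O(\alpha)(1+\|\nabla f(x)\|)$, and*
$$G(F_w(x))\le(1-\alpha b\mu)G(x)+O(\alpha^3).$$
*Hence, for some $R=O(1)$, such words preserve $K=\{G\le R\alpha^2\}$. They bring any given $x_0$ into $K$ within a time that does not depend on the schedule.*

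*(c) Let $w=(w_1,\dots,w_N)$, with $N=O(1/\alpha)$, be a concatenation of balanced words of length $b$ and $p$ single letters. Suppose that its run from $x$ stays within distance $h$ of $x^*$. With $\gamma=h+\alpha(p+1)$,*
$$DF_w(x)=e^{-\alpha NH}+O(\gamma),\qquad\frac{\partial F_w(x)}{\partial\alpha_t}=-e^{-\alpha(N-t)H}\xi_{w_t}+O(\gamma),$$
*where $\alpha_t$ is the stepsize at position $t$.*

*Proof.* (a) Each step is the identity plus an $(\alpha+\alpha^2)L$-Lipschitz map, and its Jacobian is $O(\alpha)$-Lipschitz. The first two claims follow by composition. The inverse has Lipschitz constant at most $(1-(\alpha+\alpha^2)L)^{-|w|}$, which is $e+o(1)$ in the last case.

(b) Put $g=\nabla f(x)$. Assumption 2 and (2) give $\|x-x^*\|\le\|g\|/\mu$, so every $\|\nabla f_i(x)\|$ is $O(1+\|g\|)$. The run thus stays within $O(\alpha)(1+\|g\|)$ of $x$. This proves the claim about the average, and gives
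$$F_w(x)=x-\alpha bg+O(\alpha^2)(1+\|g\|).$$
The descent lemma and Young's inequality yield
$$G(F_w(x))\le G(x)-\tfrac12\alpha b\|g\|^2+C\alpha^3$$
for a constant $C$. Apply Assumption 2, and take $R=2C/(b\mu)$.

(c) Each balanced word has Jacobian $e^{-\alpha bH}+O(\alpha h+\alpha^2)$. Each single letter has Jacobian $e^{-\alpha H}+O(\alpha)$. All partial products are bounded, so telescoping gives the first formula.

The derivative in $\alpha_t$ is the Jacobian of the suffix after position $t$, applied to minus the gradient queried at position $t$. That gradient is $\xi_{w_t}+O(h)$. The suffix has the same form as $w$, with at most $p+b$ single letters, so the first formula applies to it. ∎
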